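# Approximating Smallest $(a,b)$-Trapping Sets with $b\ge1$ at Treewidth $k$: The Optimal Base Is 2 under NC-SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Liu, Yan and Wang compute the size of a smallest $(a,b)$-trapping set of a length-$n$ code in time $O(n(b+1)^2 4^k)$, given a tree decomposition of width $k$ of its Tanner graph. We ask how far the base 4 can be lowered when polynomial factors are ignored. A standard Fourier argument lowers it to 2. Our main result is that, for every fixed $b\ge1$ and all $\varepsilon,\eta>0$, time $(2-\varepsilon)^k\cdot\mathrm{poly}$ does not suffice even to approximate the size within a factor $2^{(\log n)^{1-\eta}}$. This assumes NC-SETH, the hypothesis that exhaustive search has the optimal base for satisfiability of polynomial-size circuits of polylogarithmic depth. The bound holds for LDPC codes with check degree at most 3, variable degree at most $4b+4$ and no 4-cycles. The case $b=0$ is different. Without any hypothesis, a randomized algorithm estimates the minimum distance within any integer factor $\gamma\ge2$ in time $2^{4k/(\gamma-1)}\cdot\mathrm{poly}$.

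## I. Introduction

The error floor of a low-density parity-check (LDPC) code is governed largely by its small trapping sets [2]. An $(a,b)$-trapping set is a nonempty set of $a$ variable nodes that leaves exactly $b$ checks unsatisfied. Write $a_b(G)$ for the least such $a$ in a Tanner graph $G$, so that $a_0(G)$ is the minimum distance. We study the following relaxation of computing $a_b(G)$.

**Problem**: $\gamma$-APPROXIMATE MINIMUM TRAPPING SET, for fixed $b\ge0$

**Instance**: A Tanner graph $G$ with $n$ variable nodes, and a tree decomposition of $G$.

**Parameter**: The width $k$ of the decomposition.

**Question**: Find a number between $a_b(G)$ and $\gamma\, a_b(G)$.

Without a restriction on the width, the problem is intractable. Vardy [3] proved this for the exact minimum distance, and Jia et al. [4] extended it to regular LDPC codes. McGregor and Milenkovic [5] proved hardness of approximation for trapping sets. The related nearest codeword problem is NP-hard to approximate within any constant [6], and even within a polynomial factor (see [7]).

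Peng, Liu, Yan and Wang [1] solved the exact problem in time $O(n(b+1)^24^k)$. Recent dynamic programs over rank decompositions also have base 4 [8]. It is natural to ask for the best base, and whether it drops when a rough estimate is enough.

Lower bounds on such bases have usually been derived from the Strong Exponential Time Hypothesis (SETH) [9]. For codes, the closest result is that of Stephens-Davidowitz and Vaikuntanathan [10]. Under SETH, they ruled out time $(2-\varepsilon)^K$ for the exact nearest codeword and minimum distance problems in dimension $K$. This transfers to treewidth, since a systematic parity-check matrix has a Tanner graph of treewidth at most $K+1$. The lower bounds for approximation in [10] and [11] concern some constant factor and do not determine the base.

There are two obstacles to continuing along this line. First, dimension is the wrong parameter for large factors: sampling information sets [15], [16] beats $2^K$ once $\gamma$ is a large constant. Second, the Exponential Time Hypothesis was refuted in late 2026, and with it SETH for clauses of bounded width; see Gaspers [12] for a proof and the history.

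We therefore start from circuits. NC-SETH, introduced by Abboud, Hansen, Vassilevska Williams and Williams [13], concerns circuits of arbitrary polynomial size and polylogarithmic depth. To our knowledge, the new satisfiability algorithms do not refute it. Our results are as follows.

1. **Lower bound for $b\ge1$** (Theorem 2 and Corollary 3). Under NC-SETH, approximating $a_b(G)$ within $2^{(\log n)^{1-\eta}}$ needs base 2, even for bounded degrees and without 4-cycles. Under the analogous hypothesis for polynomial-size formulas, this holds for every factor $n^{o(1/\log\log n)}$. The reduction itself is unconditional and preserves the base, whatever its value.

2. **A matching upper bound** (Theorem 5). Base 2 suffices for the exact problem for every $b$, with polynomial rather than linear dependence on the input size. The technique here is standard.

3. **No such lower bound for $b=0$** (Theorem 1). A randomized algorithm estimates the minimum distance within an integer factor $\gamma\ge2$ with base $2^{4/(\gamma-1)}$. It uses polynomial space and needs no tree decomposition.

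Thus, under NC-SETH, a factor of 6 lowers the base below 2 when $b=0$, while an almost polynomial factor does not when $b=1$.

The lower bound has two steps. We first write the whole game tree of an interactive proof as a system of parity checks. The $m$ circuit inputs contribute $m$ to the width, and the proof adds only $o(m)$. This gives a gap of 2. We then substitute the system into itself. Each copy is attached at a single variable, so the gaps multiply while the width stays the same.

The interactive proof combines the sum-check protocol [17], its layer-by-layer use in [18], and the divisibility test of [19]. Short proofs were used for fine-grained inapproximability in [20], and interactive ones in [21]. Self-substitution for nearest codeword goes back to [6], and recursive substitution with controlled treewidth was used for sparsest cut in [22]. The algorithm for $b=0$ follows Karger's method of counting near-minimum solutions and then sampling [23]. Its counting step uses an idea of Gurjar and Vishnoi [24], also used in [25]: a light piece of a codeword is determined by its boundary.

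Section II fixes notation. Section III treats $b=0$, Section IV treats $b>0$, and Section V lists what remains open.

## II. Preliminaries

Logarithms are binary, and "poly" denotes a polynomial in the input length.

### A. Trapping Sets

Let $G=(\mathcal L\cup\mathcal R,\mathcal E)$ be a Tanner graph with variable nodes $\mathcal L$, check nodes $\mathcal R$ and $n=|\mathcal L|$. For $S\subseteq\mathcal L$, a check is *odd* if it has an odd number of neighbors in $S$. Let $\Gamma^o(S)$ be the set of odd checks.

**Definition 1.** A nonempty set $S\subseteq\mathcal L$ is an *$(a,b)$-trapping set* if $|S|=a$ and $|\Gamma^o(S)|=b$. The least such $a$ is $a_b(G)$, which is $\infty$ if no such set exists.

### B. Treewidth

**Definition 2.** A *tree decomposition* of a graph is a tree whose nodes $t$ carry vertex sets $B_t$, called bags. Both ends of each edge must lie in a common bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and $tw(G)$ is the least width of a tree decomposition of $G$.

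### C. Circuits

Circuits have one output and use NOT gates and two-input AND and OR gates. *NC-SETH* states that there is no $\varepsilon>0$ for which satisfiability of all $m$-input circuits of polynomial size and polylogarithmic depth can be decided in time $O((2-\varepsilon)^m)$. We include bounded-error randomized algorithms in this statement. The analogous hypothesis for polynomial-size formulas is the same statement for depth $O(\log m)$.

## III. Approximating the Size of the Smallest Trapping Set with $b=0$

Throughout this section, $tw(G)\le k$ and $d=a_0(G)$. A rank computation detects the zero code, so we assume $d<\infty$. Put
$$\Lambda=n2^{k+2}.$$

### A. Two Properties of Codewords

Take a rooted tree decomposition of width at most $k$. By duplicating bags, we may assume that every node has at most two children and that each variable is assigned to its own leaf, whose bag contains it. Let $V_t$ be the set of variables assigned to leaves in the subtree of $t$. For a word $c$, let $c|_V$ agree with $c$ on $V$ and vanish elsewhere.

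The *state* $\sigma_t(c)\in\mathbb F_2^{B_t}$ of a codeword $c$ is defined as follows. Its entry at a variable $v$ is $c_v$. Its entry at a check is the parity of $c|_{V_t}$ at that check. The map $\sigma_t$ is linear.

**Lemma 1.** *If $c$ is a codeword and $\sigma_t(c)=0$, then $c|_{V_t}$ is a codeword.*

*Proof.* The checks in $B_t$ are satisfied by the definition of the state. No variable in the support of $c$ lies in $B_t$. Hence the bags containing such a variable lie strictly below $t$ if it belongs to $V_t$, and outside the subtree of $t$ otherwise.

The bags containing a check $u\notin B_t$ also lie on only one of these two sides. Since adjacent nodes share a bag, the neighbors of $u$ in the support of $c$ are either all in $V_t$ or all outside it. In both cases $c|_{V_t}$ satisfies $u$. ∎

**Lemma 2.** *For every $W\ge0$, at most $\Lambda^{4W/d}$ codewords have weight at most $W$.*

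*Proof.* The distinct nonempty sets $V_t$ form a binary tree under inclusion, with root $\mathcal L$ and singleton leaves. There are $2n-1$ of them. For each such set $V$, fix a node $t$ with $V_t=V$ and write $\sigma_V=\sigma_t$.

Let $c$ be a codeword of weight at most $W$. We mark sets from the leaves upward. The *piece* of $V$ is what remains of $V$ after its marked proper subsets are removed. Mark $V$ if $c$ has weight at least $d/4$ on its piece.

The pieces of the marked sets are disjoint, so at most $4W/d$ sets are marked. The piece of a non-singleton is the union of the pieces of its unmarked children. It therefore carries weight less than $d/2$.

We claim that $c$ is determined by its signature
$$\{(V,\sigma_V(c)) : V\text{ is marked}\}.$$
Suppose that $c'$ has the same signature, and put $e=c+c'$. By Lemma 1, $e|_V$ is a codeword for each marked $V$. This also holds for $V=\mathcal L$. Subtracting the restrictions to the maximal marked proper subsets of $V$ shows that the restriction of $e$ to the piece of $V$ is a codeword.

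If $V$ is a marked singleton, both $c$ and $c'$ equal 1 there, so this restriction is zero. Otherwise its weight is less than $d/2+d/2$, so it is again zero. These pieces cover $\mathcal L$, and hence $c=c'$.

A signature consists of at most $4W/d$ elements from a set of size at most $(2n-1)2^{k+1}\le\Lambda-1$. There are at most $\Lambda^{4W/d}$ such subsets. ∎

### B. Estimating the Minimum Distance

**Theorem 1.** *There is a randomized algorithm that, given a Tanner graph $G$ and integers $k\ge tw(G)$ and $\gamma\ge2$, returns a number in $[a_0(G),\gamma a_0(G)]$ with probability at least $2/3$. It runs in time $2^{4k/(\gamma-1)}\cdot\mathrm{poly}$ and polynomial space. No tree decomposition is required.*

*Proof.* We may assume that $k$ is at most the number of nodes of $G$. Put
$$\Theta=(16n\Lambda^4)^{1/(\gamma-1)}\le 2^{12}n^5\,2^{4k/(\gamma-1)}.$$
Fix $w\in\{1,\dots,n\}$ and let $\theta=\Theta^{-1/w}$. A *trial* keeps each column of the parity-check matrix independently with probability $\theta$. It succeeds if the kept columns are linearly dependent, that is, if they contain the support of a nonzero codeword. The *test* for $w$ runs $\lceil2\Theta\rceil$ trials and accepts if one succeeds.

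**Case $d\le w$.** A trial succeeds with probability at least $\theta^w=1/\Theta$. The test accepts with probability at least $1-\exp(-2)>3/4$.

**Case $d>\gamma w$.** Here $\Lambda^4\theta^d\le\Lambda^4\Theta^{-\gamma}=1/(16n\Theta)$. By Lemma 2, a trial succeeds with probability at most
$$\sum_{W=d}^{n}\Lambda^{4W/d}\theta^W=\sum_{W=d}^{n}(\Lambda^4\theta^d)^{W/d}\le\frac1{16\Theta}.$$
The test accepts with probability at most $3/16$.

For each $w$, take the majority of $O(\log n)$ tests. Let $w^*$ be the least accepted value, or $n$ if there is none. With probability at least $9/10$, the value $d$ is accepted and every $w<d/\gamma$ is rejected. Then $w^*\le d\le\gamma w^*$, and we return $\gamma w^*$.

Each trial is one Gaussian elimination. Rounding $\theta$ to polynomially many bits changes the probabilities negligibly. ∎

For example, $\gamma=6$ gives base $2^{4/5}$, $\gamma=9$ gives base $\sqrt2$, and $\gamma=2+\lceil k/\log n\rceil$ gives polynomial time. The algorithm estimates $d$. It need not find a codeword of the reported weight.

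## IV. Hardness of Approximating the Size of the Smallest Trapping Set with $b>0$

### A. Three Properties of Linear Systems

We first work with equations in which only some variables count toward the weight.

**Definition 3.** A *system* $\Sigma$ consists of:

1. a set of homogeneous linear equations over $\mathbb F_2$;
2. a variable $s$, called the *switch*, and a set of *priced* variables that does not contain $s$;
3. a tree of bags of variables, such that the variables of each equation lie in a common bag and the bags containing any given variable form a nonempty subtree.

Its *width* is the largest bag size minus one. Its *size* $|\Sigma|$ is the total number of variables, equations and bags. The *cost* of a solution is the number of priced variables equal to 1. We write $\mathrm{val}(\Sigma)$ for the least cost of a solution with $s=1$, or $\infty$ if there is none.

The first lemma expresses an arbitrary condition through cost.

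**Lemma 3.** *Let $B$ be a bag containing $s$, let $\varphi$ be a vector of $\mu\ge1$ linear forms in the variables of $B$, and let $\emptyset\ne\mathcal A\subseteq\mathbb F_2^\mu$. One can add a gadget of size $O(\mu|\mathcal A|)$, with bags of size at most $|B|+2\mu+3$, such that the following hold for every assignment to the old variables with $s=1$.*

1. *If $\varphi\in\mathcal A$, the least cost of satisfying the gadget is 1.*
2. *If $\varphi\notin\mathcal A$, that cost is at least 3.*
3. *The cost is finite if the vectors $(1,\alpha)$, $\alpha\in\mathcal A$, span $\mathbb F_2^{\mu+1}$.*

*Proof.* Let $\mathcal A=\{\alpha_1,\dots,\alpha_I\}$. Add priced variables $e_1,\dots,e_I$ and unpriced vectors $z_0,\dots,z_I\in\mathbb F_2^{\mu+1}$, with equations
$$z_0=0,\qquad z_i=z_{i-1}+e_i(1,\alpha_i),\qquad z_I=(s,\varphi).$$
Attach to $B$ a path whose $i$th bag consists of $B$, $e_i$ and the entries of $z_{i-1}$ and $z_i$.

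The equations say that $\sum_ie_i(1,\alpha_i)=(1,\varphi)$. The first coordinate forces the cost to be odd. Cost 1 is possible exactly when $\varphi\in\mathcal A$. The spanning condition guarantees a solution. ∎

The second lemma amplifies a gap without increasing the width.

**Lemma 4.** *Given a system $\Sigma$ of finite value and an integer $\nu\ge1$, one can construct in time $|\Sigma|^{O(\nu)}$ a system $\Sigma^\nu$ of the same width with $\mathrm{val}(\Sigma^\nu)=\mathrm{val}(\Sigma)^\nu$.*

*Proof.* Let $\Sigma^1=\Sigma$. To obtain $\Sigma^{\nu+1}$, start with $\Sigma$ and take a fresh copy of $\Sigma^\nu$ for each priced variable $e$. Identify the switch of that copy with $e$. Join a bag of the copy that contains its switch to a bag of $\Sigma$ that contains $e$. This gives a valid tree of bags of the same width. The priced variables of $\Sigma^{\nu+1}$ are those of the copies.

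Once a solution of $\Sigma$ is fixed, the copies are independent. A copy with $e=0$ has the zero solution, and a copy with $e=1$ has least cost $\mathrm{val}(\Sigma^\nu)$. Hence $\mathrm{val}(\Sigma^{\nu+1})=\mathrm{val}(\Sigma)\,\mathrm{val}(\Sigma^\nu)$.

Finally, $|\Sigma^{\nu+1}|\le|\Sigma|+(|\Sigma|-1)|\Sigma^\nu|$, so $|\Sigma^\nu|\le|\Sigma|^\nu$ by induction. ∎

The third lemma turns a system into an LDPC code.

**Lemma 5.** *Fix $b\ge1$. From a system $\Sigma$ of width $w$, one can construct a Tanner graph $G$, a tree decomposition of $G$ of width at most $\max\{w+3,3b+5\}$, and an integer $M\ge1$ such that*
$$M\,\mathrm{val}(\Sigma)\le a_b(G)<M(\mathrm{val}(\Sigma)+1)\tag{1}$$
*if $\mathrm{val}(\Sigma)$ is finite, and $a_b(G)=\infty$ otherwise. The graph has check degree at most 3, variable degree at most $4b+4$, and no 4-cycles. The time is polynomial in $|\Sigma|$ and $b$.*

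*Proof.* Discard empty equations and proceed in four steps.

**Short equations.** Replace each equation with more than three variables by a chain of three-variable equations, using unpriced running sums. Attach a path to a bag $B$ that contains the old equation. Each bag of the path consists of $B$ and at most two consecutive running sums. The width grows by at most 2.

**Few occurrences.** By duplicating bags, make the tree have maximum degree 3 and give each equation its own leaf, whose bag contains its variables. Create a copy $u^t$ for each node $t$ and each $u\in B_t$. Impose $u^t=u^{t'}$ whenever $t,t'$ are adjacent and both bags contain $u$. Write each old equation in the copies at its leaf.

All copies of a variable are now forced to be equal, and each copy occurs in at most three equations. Choose one copy of $s$ as the switch, and price exactly one copy of each priced variable.

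The new bag at $t$ is $\{u^t:u\in B_t\}$. Subdivide each tree edge $tt'$ by a sequence of bags. Starting from the bag at $t$, for each $u\in B_t\cap B_{t'}$ in turn, add $u^{t'}$ and then remove $u^t$. The width is now at most $w+3$, and the value is unchanged.

**Weights.** Let $P$ be the current number of variables plus $3(b+1)$ times the current number of equations. For each priced variable $e$, add new variables $e_1,\dots,e_P$ and the $P$ equations
$$e=e_1,\quad e_1=e_2,\quad\dots,\quad e_{P-1}=e_P.$$
A path of bags of size two covers this chain. Every variable now occurs in at most four equations, and the switch in at most three.

**The Tanner graph.** Every variable becomes a variable node. For each equation $E$ and each variable $u$ of $E$, add variable nodes $u_{E,1},\dots,u_{E,b+1}$. Call $\{u,u_{E,1},\dots,u_{E,b+1}\}$ a *group*. The checks of $G$ are:

- one check of degree two for each pair of nodes in each group;
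- for each $E$ and each $i\le b+1$, one check adjacent to the nodes $u_{E,i}$, where $u$ ranges over the variables of $E$;
- $b$ checks adjacent only to $s$.

Let $S$ have exactly $b$ odd checks. If $S$ contained some but not all nodes of a group, at least $b+1$ checks of that group would be odd. So $S$ is determined by an assignment to the variables. If this assignment violated an equation, the $b+1$ checks of that equation would be odd. So it is a solution, and the number of odd checks is $b$ if $s=1$ and 0 otherwise. Since $b\ge1$, the trapping sets with $b$ odd checks correspond exactly to the solutions with $s=1$.

Each chain, with the new nodes in the groups of its equations, has exactly $M=P(2b+3)$ variable nodes other than $e$. They lie in $S$ exactly when $e=1$. The remaining variable nodes number at most $P<M$. This proves (1).

A variable other than $s$ has degree at most $4(b+1)$, and $s$ has degree at most $3(b+1)+b$. Each node $u_{E,i}$ has degree $b+2$. No two checks share two neighbors, so there are no 4-cycles.

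To decompose $G$, attach to a bag containing $E$ a new bag consisting of the groups of $E$. It has at most $3(b+2)$ nodes. The neighbors of every check now lie in a common bag. Attach to that bag a leaf consisting of the check and its neighbors. This gives the stated width. ∎

### B. From Circuits to Linear Systems

In this subsection $m$ is sufficiently large, $D$ is an integer with
$$\log m\le D\le m^{1/3},$$
and $\Phi$ is a circuit with $m$ inputs and depth at most $D$. Let $q$ be the least power of two with $q\ge m$, and let $\mathbb F=\mathbb F_q$. All implied constants are absolute.

We use protocols of the following form. An input $x\in\{0,1\}^m\subseteq\mathbb F^m$ is fixed. In each round, a prover sends a prescribed number of field elements and then receives a uniformly random *challenge* from $\mathbb F$. A prover is any rule that chooses each message as a function of the earlier challenges.

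**Lemma 6.** *There is a protocol with $\rho=O(D^2/\log^2m)$ rounds and the following properties.*

1. *The prover sends $O(m^{11/12})$ bits in total.*
2. *For each challenge sequence $r\in\mathbb F^\rho$, there are three affine functions $\varphi_1^r,\varphi_2^r,\varphi_3^r$ of $x$ and the elements sent. Their coefficients are computable in time $2^{O(D)}$. The protocol accepts exactly when $\varphi_1^r\varphi_2^r=\varphi_3^r$.*
3. *If $\Phi(x)=1$, some prover is accepted for every $r$. If $\Phi(x)=0$, every prover is accepted for at most half of all $r$.*

*Proof.* Let $h$ be the largest power of 4 with $h\le m^{1/8}$, and put $R=\lceil2D/\log h\rceil=O(D/\log m)$.

**Layers.** Unfold $\Phi$ into a formula and move the negations to the leaves. Using $u=u\wedge u$, pad it to a complete binary tree of depth $(R\log h)/2$. Write $\uparrow$ for NAND, and replace the gates using
$$u\wedge v=(u\uparrow v)\uparrow(u\uparrow v),\qquad u\vee v=(u\uparrow u)\uparrow(v\uparrow v).$$
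The result is a complete binary NAND tree with $h^R=2^{O(D)}$ leaves, each labeled by a literal.

Over $\mathbb F$, interpret $u\uparrow v$ as $1+uv$. A complete NAND tree with $h$ leaves then computes a polynomial $g$ of degree $h$, using $h-1$ gates.

Fix an ordered set $H\subseteq\mathbb F$ of size $h$. Index the nodes at depth $\ell\log h$ by $H^\ell$, and let $y_\ell(u)$ be the value of node $u$ on input $x$. Then $y_0=\Phi(x)$, each $y_R(u)$ is affine in $x$, and
$$y_\ell(u)=g\big((y_{\ell+1}(u,\xi))_{\xi\in H}\big).$$

For $u\in H^\ell$, let $\chi_u$ be the polynomial of degree less than $h$ in each variable that equals 1 at $u$ and 0 elsewhere on $H^\ell$. Put
$$\hat y_\ell(U)=\sum_{u\in H^\ell}y_\ell(u)\chi_u(U),\qquad K(z,U)=\sum_{u\in H^\ell}\chi_u(z)\chi_u(U).$$
For $\ell<R$ and $z\in\mathbb F^\ell$, define
$$Q_z(U)=K(z,U)\,g\big((\hat y_{\ell+1}(U,\xi))_{\xi\in H}\big).$$
This has degree at most $(h+1)(h-1)<h^2$ in each variable. Since $Q_z(u)=\chi_u(z)y_\ell(u)$ for $u\in H^\ell$,
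$$\sum_{u\in H^\ell}Q_z(u)=\hat y_\ell(z).\tag{2}$$

**Phases.** The protocol has phases $\ell=0,\dots,R-1$. Phase $\ell$ starts with a point $z\in\mathbb F^\ell$ and a *claim* $\kappa\in\mathbb F$, whose *true value* is $\hat y_\ell(z)$. Initially $z$ is empty and $\kappa=1$.

Phase $\ell$ has $\ell+1$ rounds, with challenges $r_1,\dots,r_{\ell+1}$. In each round the prover sends the coefficients of a polynomial $p(T)$ of degree less than $h^2$. Each round has a *true polynomial* $p^*$ and a *condition*, which is recorded for later.

- In round $i\le\ell$, the true polynomial and the condition are
$$p^*(T)=\sum_{u\in H^{\ell-i}}Q_z(r_1,\dots,r_{i-1},T,u),\qquad \sum_{\xi\in H}p(\xi)=\kappa.$$
- In round $\ell+1$, they are
$$p^*(T)=\hat y_{\ell+1}(r_1,\dots,r_\ell,T),\qquad K(z,(r_1,\dots,r_\ell))\,g\big((p(\xi))_{\xi\in H}\big)=\kappa.$$

After round $i$, the claim becomes $p(r_i)$ and its true value becomes $p^*(r_i)$. At the end of the phase, set $z=(r_1,\dots,r_{\ell+1})$. After the last phase, record the condition $\kappa=\hat y_R(z)$, whose right side is affine in $x$. There have been $\rho_0=R(R+1)/2$ rounds.

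By (2) and the definitions, the true polynomial of each round satisfies that round's condition when the claim has its true value. So if $\Phi(x)=1$, sending the true polynomials makes all conditions hold.

Suppose instead that $\Phi(x)=0$ and all conditions hold. The first claim is false and the last is true, so some round turns a false claim into a true one. Its condition forces $p\ne p^*$, yet the two polynomials agree at its challenge. Both were fixed before that challenge was drawn. By a union bound over the rounds, all conditions hold with probability at most $\rho_0h^2/q$.

**The last round.** The prover now sends the values of the $h-1$ gates in each of the $R$ evaluations of $g$. The gate relations and the recorded conditions become
$$J=\rho_0+1+R(h-1)$$
equations $f_{1j}f_{2j}=f_{3j}$, $1\le j\le J$. Each $f_{ij}$ is affine in $x$ and the elements sent, with coefficients determined by the earlier challenges. For an affine condition we take $f_{1j}=f_{2j}=0$.

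Since $J=O(m^{2/3})$, we can fix distinct $\omega_1,\dots,\omega_J\in\mathbb F$. Let $f_i(T)$ be the polynomial of degree less than $J$ with $f_i(\omega_j)=f_{ij}$, and put $Z(T)=\prod_j(T-\omega_j)$. In the same message, the prover sends a polynomial $W(T)$ of degree less than $J$. On the final challenge $\tau$, the protocol accepts if
$$f_1(\tau)f_2(\tau)=f_3(\tau)+Z(\tau)W(\tau).$$
This has the form required in property 2. All coefficients can be computed in time $h^Rm^{O(1)}=2^{O(D)}$.

If all $J$ equations hold, then $W=(f_1f_2-f_3)/Z$ is accepted for every $\tau$. If equation $j$ fails, then $f_1f_2-f_3-ZW$ is nonzero at $\omega_j$ and has degree less than $2J$. It then vanishes at $\tau$ with probability at most $2J/q$.

**Parameters.** There are $\rho=\rho_0+1=O(D^2/\log^2m)$ rounds. The number of field elements sent is at most
$$\rho_0h^2+2J=O(m^{11/12}/\log^2m),$$
which gives property 1. If $\Phi(x)=0$, the acceptance probability is at most $(\rho_0h^2+2J)/q$. This is at most $1/2$ for large $m$. ∎

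**Lemma 7.** *In time $2^{O(D^2/\log m)}$, one can construct a system $\Sigma$ of width $m+O(m^{11/12})$ such that $\mathrm{val}(\Sigma)=q^\rho$ if $\Phi$ is satisfiable, and $2q^\rho\le\mathrm{val}(\Sigma)<\infty$ otherwise.*

*Proof.* Represent elements of $\mathbb F$ by their coordinates in a fixed basis over $\mathbb F_2$. Consider the tree of all challenge sequences of length at most $\rho$.

Create the switch $s$ and unpriced variables $x_1,\dots,x_m$. At each node of depth $i<\rho$, create fresh unpriced variables for the bits of message $i+1$. The bag of a node contains $s$, all of $x$, and the message variables on the path from the root to that node. It has $m+O(m^{11/12})$ elements. An assignment to these variables with $s=1$ is exactly a choice of an input and a prover.

At each leaf $r$, the coordinates of $(\varphi_1^r,\varphi_2^r,\varphi_3^r)$ are $\mathbb F_2$-affine in the variables of its bag. Multiply their constant terms by $s$ to make them linear. Apply Lemma 3 with
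$$\mathcal A=\{(\alpha,\beta,\alpha\beta):\alpha,\beta\in\mathbb F\}.$$
This adds $O(\log m)$ to the width. The vectors $(1,\alpha,0,0)$, $(1,0,\beta,0)$ and $(1,\alpha,1,\alpha)$ span $\mathbb F_2\times\mathbb F^3$, so the value is finite.

An accepting leaf has least cost 1, and a rejecting leaf costs at least 3. If $\Phi$ is satisfiable, all $q^\rho$ leaves can be made to accept. Otherwise, for every input and every prover, at least half of them reject. The total cost is then at least $2q^\rho$.

The construction takes time $q^\rho2^{O(D)}=2^{O(D^2/\log m)}$, because $D\ge\log m$. ∎

### C. The Lower Bound

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $b\ge1$ and a rational $\delta>0$, and let $m$ be sufficiently large. Let $\Phi$ be a circuit with $m$ inputs and depth at most $D$, where $D$ is an integer with $\log m\le D\le m^{1/3}$. In time at most $2^{\delta m}$, one can construct a Tanner graph $G$, a tree decomposition of $G$ of width $m+O(m^{11/12})$, and an integer $a^*$ such that:*

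1. *$G$ has check degree at most 3, variable degree at most $4b+4$, and no 4-cycles;*
2. *if $\Phi$ is satisfiable, then $a_b(G)\le a^*$;*
3. *if $\Phi$ is unsatisfiable, then*
$$2^{\,c_0\delta m(\log m)/D^2}\,a^*<a_b(G)<\infty.$$

*Proof.* Take $\Sigma$ from Lemma 7, form $\Sigma^\nu$ by Lemma 4, and apply Lemma 5. The width is $m+O(m^{11/12})$ for every $\nu$, and property 1 holds.

For large $m$, the total time is at most $2^{c_1\nu D^2/\log m}$, where $c_1$ is an absolute constant. Choose
$$\nu=\left\lfloor\frac{\delta m\log m}{c_1D^2}\right\rfloor.$$
The time is then at most $2^{\delta m}$. Since $D^2\le m^{2/3}$, we have $\nu\to\infty$ as $m\to\infty$.

Put $a^*=2Mq^{\rho\nu}$, with $M$ as in Lemma 5. If $\Phi$ is satisfiable, (1) gives $a_b(G)<M(q^{\rho\nu}+1)\le a^*$. Otherwise $a_b(G)$ is finite and
$$a_b(G)\ge M(2q^\rho)^\nu=2^{\nu-1}a^*.$$
For large $m$, this gives property 3 with $c_0=1/(2c_1)$. ∎

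**Corollary 3.** *Fix $b\ge1$ and $\lambda>1$. Suppose that, on graphs with property 1 of Theorem 2, $a_b(G)$ can be approximated within $\gamma(n)$ in time $\lambda^k\cdot\mathrm{poly}$, given a tree decomposition of width $k$. Then, for every $\lambda'>\lambda$, satisfiability of $m$-input circuits of depth at most $D$ can be decided in time $O(\lambda'^m)$ in each of the following cases:*

1. *$\gamma(n)=2^{(\log n)^{1-2\beta}}$ and $D=\lfloor m^\beta\rfloor$, for a fixed rational $0<\beta\le1/3$;*
2. *$\gamma(n)=n^{c_0/(2C^2\log\log n)}$ and $D=\lceil C\log m\rceil$, for a fixed integer $C\ge1$.*

*The same implication holds for randomized algorithms.*

*In particular, under NC-SETH, no base $\lambda<2$ is possible for $\gamma(n)=2^{(\log n)^{1-\eta}}$ with $\eta>0$. Under the analogous hypothesis for polynomial-size formulas, none is possible for $\gamma(n)=n^{o(1/\log\log n)}$.*

*Proof.* Apply Theorem 2 and run the assumed algorithm. Its input has length at most $2^{\delta m}$, so the total time is $\lambda^{m+o(m)}2^{O(\delta m)}$. This is $O(\lambda'^m)$ for a sufficiently small fixed $\delta$.

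Let $\Delta=2^{c_0\delta m(\log m)/D^2}$. We have $m\le n\le2^{\delta m}$. For large $m$, in the first case,
$$\log\gamma(n)\le(\delta m)^{1-2\beta}\le c_0\delta m^{1-2\beta}\log m\le\log\Delta.$$
In the second case,
$$\log\gamma(n)\le\frac{c_0\delta m}{2C^2\log(\delta m)}\le\log\Delta.$$
Hence the number returned is at most $\Delta a^*$ if $\Phi$ is satisfiable, and greater than $\Delta a^*$ otherwise.

For the last two assertions, take $\lambda'<2$. Every polylogarithmic depth is eventually below $m^\beta$, and we may choose $\beta\le\eta/2$. A factor $n^{o(1/\log\log n)}$ is eventually below the factor in case 2 for every $C$. ∎

For exact computation, the same lemmas give a lower bound from a different hypothesis. Lampis's primal pathwidth SETH [14] states that, for no $\varepsilon>0$, can 3-SAT be solved in time $(2-\varepsilon)^w\cdot\mathrm{poly}$ given a path decomposition of width $w$ of the primal graph. In that graph, two variables are adjacent if they share a clause.

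**Corollary 4.** *Under the primal pathwidth SETH, for fixed $b\ge1$ and $\varepsilon>0$, no deterministic algorithm computes $a_b(G)$ exactly in time $(2-\varepsilon)^k\cdot\mathrm{poly}$ from a tree decomposition of width $k$. This holds even on graphs with property 1 of Theorem 2.*

*Proof.* Add a switch to every bag of the given path decomposition. The variables of each clause lie in a common bag. Apply Lemma 3 there, with $\mathcal A$ the set of satisfying assignments of the clause. The resulting system has width $w+O(1)$, and its value equals the number of clauses exactly when the formula is satisfiable. By Lemma 5, that value is $\lfloor a_b(G)/M\rfloor$ for a graph with a decomposition of width $w+O(b)$. ∎

### D. A Matching Upper Bound

It remains to show that base 2 is attained. We use the standard Fourier transform of a parity check, as in Forney's duality for codes on graphs [26].

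**Theorem 5.** *Given a tree decomposition of $G$ of width $k$, the numbers of $(a,b)$-trapping sets for all $a$ and $b$ can be computed in time $2^k\cdot\mathrm{poly}$.*

*Proof.* For a parity $p\in\{0,1\}$,
$$2Y^p=\sum_{y\in\{0,1\}}(1+(-1)^yY)(-1)^{yp}.$$
Applying this identity at every check gives
$$2^{|\mathcal R|}\sum_{S\subseteq\mathcal L}X^{|S|}Y^{|\Gamma^o(S)|}
=\sum_{y\in\{0,1\}^{\mathcal L\cup\mathcal R}}\ \prod_{v\in\mathcal L}X^{y_v}\prod_{u\in\mathcal R}(1+(-1)^{y_u}Y)\prod_{(v,u)\in\mathcal E}(-1)^{y_vy_u}.$$
Each factor on the right involves one node or one edge of $G$. Assign it to one bag containing that node or edge.

Root the decomposition and process it upward. At node $t$, form a table indexed by $\{0,1\}^{B_t}$ by multiplying, entry by entry, the factors assigned to $t$ and the tables received from its children. Sum out the nodes absent from the parent bag and pass the result up. At the root, sum out all remaining nodes.

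Each table has at most $2^{k+1}$ entries. Each entry is an integer polynomial in $X,Y$ of polynomial degree and polynomial bit length. After division by $2^{|\mathcal R|}$, the coefficient of $X^aY^b$ with $a\ge1$ is the required count. ∎

## V. Conclusion

Under NC-SETH, for each fixed $b\ge1$, the optimal base in the treewidth for finding the size of a smallest $(a,b)$-trapping set is 2. It remains 2 for bounded-degree codes and for approximation within $2^{(\log n)^{1-\eta}}$. For the minimum distance, the base of a randomized estimate tends to 1 as the approximation factor grows.

Three questions are not settled here. We have not determined the optimal base for the exact minimum distance, or the best exponent in Theorem 1. For $b\ge1$, the lower bound does not reach factors $n^{\Omega(1)}$. Finally, the substitution in Lemma 4 preserves treewidth but need not preserve pathwidth, so large approximation factors may still help on path decompositions.
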